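# The Worst Deletion Order in Second-Order Sequential Machine Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential unlearning updates a fitted model after every deletion request. When the dimension $p$ is proportional to the sample size $n$, Shang, Zou, Zhu and Maleki showed that 1/2/2/3 Newton steps per request suffice for four notions of certification, provided that the deletion order is independent of the data. We determine what happens when the order may depend on the data. For ridge-penalized generalized linear models with bounded loss derivatives, $J$ steps reach tolerance $\tau$ at each of $T$ deletions, for all orders at once, whenever $n^{-1/4}+(T/n)\log(en/T)\lesssim\tau^{1/2^J}$. The dependence on $T$ is sharp for logistic regression with Gaussian covariates. Up to logarithmic factors, the four budgets therefore survive exactly $n^{3/4}$, $n^{3/4}$, $n^{3/4}$ and $n^{7/8}$ deletions. Beyond these horizons we find how many requests can exceed the budget, and show that the average step count still meets it. With linearly many deletions, a single request can need $\log_2\log n-O(1)$ steps. For a small fixed penalty and enough deletions, Newton's method can be made to oscillate forever.

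## 1 Introduction

An unlearning algorithm must return a model that looks as if it had been retrained without the deleted records. For smooth convex problems, the standard recipe is to take a few Newton steps and add noise (Guo et al., 2019). In high dimensions it is not obvious that this works, since one deletion moves the minimizer by a constant distance. It works because the movement is spread thinly over the fitted values of the remaining records, so that each loss term stays nearly quadratic.

Shang et al. (2026) use this to handle a linear number of sequential deletions. They obtain budgets of 1/2/2/3 Newton steps for pointwise partial, pathwise partial, pointwise perfect and pathwise perfect certification. Their proof needs each deleted record to be independent of the retained ones. They make no claim for all orders simultaneously, and they leave adaptive requests open.

People who request deletion know their own records, however, and they may coordinate. We therefore ask: **how many Newton steps can be forced, and how often, by someone who cannot alter any record but chooses the deletion order?** Upper bounds for this problem also cover every adaptive policy.

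- **A sharp horizon for each budget.** Put $\alpha=(T/n)\log(en/T)$. Above the level $n^{-1/4}$, a budget of $J$ steps is safe for all orders exactly when $\alpha\lesssim\tau^{1/2^J}$.
- **The number of overruns.** Past this horizon, the worst order makes about $\alpha^2\tau^{-2/2^J}$ requests exceed $J$ steps. The bounds match up to constants when $T\le n^b$ for a fixed $b<1$, and up to one logarithm in general.
- **Noise and nontermination.** Against the worst order of linear length, no fixed number of steps permits vanishing noise, even for pointwise certification. With weak regularization, the undamped iteration may never stop.

The closest earlier results concern Newton steps taken from the original fit after a batch removal. Zou et al. (2025) treat all batches of size $o(n^{1/3})$ in the proportional regime, and Pandey et al. (2025) study Gaussian certification there. Rubinstein and Hopkins (2026) give sharp one-step errors for adversarial batches when the dimension and batch size are $o(\sqrt n)$. Kuang and Xia (2026) certify adaptive sequences through bounds uniform over deletion sets, in fixed dimension. The partial/perfect distinction is due to Neel et al. (2021), and adaptive unlearning to Gupta et al. (2021). Marchant et al. (2022) slow down unlearning with poisoned records, whereas all our records are honest. Guo and Cao (2026) discuss Newton unlearning under non-i.i.d. deletions, and Broderick et al. (2020) study the sensitivity of estimates to adversarial removals. Our proofs use the leave-out arguments for rows and columns developed by El Karoui (2018). The main new step is a comparison of inverse Hessians in which two union bounds multiply. It improves the rate $\sqrt\alpha$ of a direct union bound to the sharp rate $\alpha$.

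## 2 Framework and Preliminaries

### 2.1 Sequential unlearning framework

The data are $(x_i,y_i)$, $i\in[n]$, with design matrix $X$. For $R\subseteq[n]$, let $X_R$ contain the rows in $R$, and define

$$F_R(\beta)=\sum_{i\in R}\ell(y_i,x_i^\top\beta)+\frac\lambda2\|\beta\|^2,\qquad b_R=\arg\min F_R,\qquad H_R=\nabla^2F_R(b_R).$$

An *order* is a list of distinct indices $\pi_1,\dots,\pi_T$, which may depend on the data. Write $R_k=[n]\setminus\{\pi_1,\dots,\pi_k\}$, and abbreviate $X_k=X_{R_k}$, $F_k=F_{R_k}$ and $b_k=b_{R_k}$. A *policy* chooses $\pi_k$ from the data and the earlier releases.

In round $k$, the algorithm computes a center $\tilde b_k$ and releases $\tilde b_k+Z_k$, with independent $Z_k\sim N(0,\sigma^2I_p)$. Initially $\tilde b_0=b_0$ and $Z_0=0$.

Fix $0<\epsilon\le1$ and $0<\delta\le1/2$. Two laws are *indistinguishable* if each gives every event at most $e^\epsilon$ times its probability under the other, plus $\delta$. For fixed data, *pointwise certification* along an order means that each release is indistinguishable from $b_k+Z_k$. *Pathwise certification* for a policy compares the whole transcript with the one obtained when the same policy faces the releases $b_k+Z_k$.

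### 2.2 Newton–CG unlearning

We study Algorithm 1 of Shang et al. (2026). Round $k$ starts at $u_0=\tilde b_{k-1}$ in *partial* unlearning, and at $u_0=\tilde b_{k-1}+Z_{k-1}$ in *perfect* unlearning. A Newton step solved by conjugate gradient (CG) has the form

$$u_{j+1}=u_j-\nabla^2F_k(u_j)^{-1}\{\nabla F_k(u_j)-r_j\},\qquad\|r_j\|\le\lambda\tau/8. \tag{1}$$

Our step-count bounds hold for every choice of the residuals $r_j$. After each step the algorithm tests the *gate* $\|\nabla F_k(u)\|\le\lambda\tau$. If the step budget runs out, a gradient-descent fallback continues until the gate holds. In either case $\|\tilde b_k-b_k\|\le\tau$.

Let $N_k$ be the first $j\ge1$ at which (1), continued without a budget, passes the gate. Set $N_k=\infty$ if it never does. The number of *overruns* of the budget $J$ is

$$V_J=\#\{k\le T:N_k>J\}.$$

## 3 Main theoretical contributions

Table 1 specializes our results to the four calibrations of Shang et al. (2026).

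**Table 1.** The budgets $J_*$ against the worst order. Powers of $n$ are stated up to logarithmic factors, and the last two columns have matching upper and lower bounds.

| Certification | $\tau$ | $J_*$ | Largest $T$ with no overrun | Overruns when $T\asymp n$ |
|---|---|---|---|---|
| Pointwise partial | $n^{-1/2}$ | 1 | $n^{3/4}$ | $n^{1/2}$ |
| Pathwise partial | $n^{-1}$ | 2 | $n^{3/4}$ | $n^{1/2}$ |
| Pointwise perfect | $n^{-1}$ | 2 | $n^{3/4}$ | $n^{1/2}$ |
| Pathwise perfect | $n^{-1}$ | 3 | $n^{7/8}$ | $n^{1/4}$ |

### 3.1 Assumptions

Throughout, $\lambda>0$ is fixed, $p/n\to\gamma\in(0,\infty)$, $1\le T\le c'n$ for a fixed $c'<1$, and $n$ is sufficiently large. Let $K_0$ be a constant.

- **A1 (Design).** The pairs are independent, and $\mathbb E e^{v^\top x_i}\le e^{K_0\|v\|^2/(2n)}$ for all $v$. The responses are unrestricted.
- **A2 (Loss).** Each $\ell(y,\cdot)$ is convex and $C^3$, with its first three derivatives bounded by $K_0$.
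- **A3 (Calibration).** We have $0<\tau\le n^{-1/4}$. In perfect unlearning, also $\sigma\le K_0n^{-1/2}$.

Compared with Shang et al., we allow more designs but fewer losses and penalties. The lower bounds use a standard special case.

- **Model L.** The pairs are i.i.d., $x_i\sim N(0,I_p/p)$, and $\ell(y,t)=\log(1+e^{-yt})$. The law of $y_i\in\{\pm1\}$ given $x_i$ depends only on $x_i^\top v_*$, for a fixed unit vector $v_*$.

The constants $c,C$ depend only on fixed parameters and may change from line to line. Define

$$\alpha_m=\frac Tn\log\frac{emn}{T},\qquad\alpha=\alpha_1,\qquad\vartheta_J=\tau^{1/2^J},\qquad\Lambda_J=\frac{\alpha^2}{\vartheta_J^2}.$$

All four calibrations in Table 1 satisfy A3 and $n^{1/4}\vartheta_{J_*}\to\infty$.

### 3.2 Guarantees for all orders

The difficulty of round $k$ is governed by the $\ell_4$ shift of the retained fitted values,

$$\theta_k=\|X_k(b_{k-1}-b_k)\|_4.$$

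**Theorem 3.1 (Shifts along every order).** Under A1 and A2, there is a data class $\mathcal G_n$ of probability at least $1-C/n$ on which, for every order and all rounds $k_1<\dots<k_m$,

$$\sum_{l=1}^m\theta_{k_l}^2\le C\Big(\alpha\alpha_m+\frac m{\sqrt n}\Big).$$

**Theorem 3.2 (Step counts).** Assume A1–A3 and fix data in $\mathcal G_n$. With probability at least $1-ne^{-\sqrt n}$ over the noise, the following hold simultaneously for all orders and all $J\ge1$ with $\vartheta_J\ge Cn^{-1/4}$:

1. If $\Lambda_J\le c$, then $V_J=0$.
2. In general, $\displaystyle V_J\le C\Lambda_J\Big\{1+\frac{\log(e+\Lambda_J)}{\log(en/T)}\Big\}$.

**Corollary 3.3 (Average cost).** Take any calibration in Table 1 and raise the budget to $\bar J=\lceil\log_2\log(1/\tau)\rceil$. On the events above, every order uses at most $(J_*+o(1))T$ Newton steps in total and calls the fallback at most $C$ times. If $T\le cn$, it never calls the fallback.

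The pathwise certificates and risk rates of Shang et al. also extend to all policies (Lemma B.2).

### 3.3 Sharpness

In the lower bounds, $\eta\in(0,1)$ is arbitrary and fixed, and constants may depend on it.

**Theorem 3.4 (Overruns can be forced).** Assume Model L and A3. If $\vartheta_J\ge n^{-1/4}$ and $\Lambda_J\ge C$, then with probability at least $1-\eta$ some order has $V_J\ge c\Lambda_J$. The constants do not depend on $J$, which may grow with $n$.

For example, let $\tau=1/n$ and $T=\lfloor n^b\rfloor$ with $3/4<b<1$. With probability tending to one, a fixed budget $J$ is safe for all orders if and only if $2^J(1-b)>1$. If $T/n$ is a small positive constant, the slowest round of the worst order takes $\log_2\log n+O_p(1)$ steps.

The order is simple. Choose one record, the *victim*, and several others, the *triggers*. First delete the records most aligned with a fixed linear combination of their covariates. This lowers the curvature in that direction and couples the victim to each trigger. Then delete the triggers. Each trigger now moves the victim's fitted value far more than it moves the others.

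The next result does not depend on a gate or a prescribed calibration. Consider partial unlearning with exactly $J$ exact Newton steps per round. Let $\sigma_{\rm pt}$ be the infimum of the noise levels that are pointwise certified along every order. Define $\sigma_{\rm path}\ge\sigma_{\rm pt}$ likewise, for pathwise certification against every policy.

**Theorem 3.5 (Required noise).** Fix $J\ge1$, and allow constants to depend on $J,\epsilon,\delta$.

1. Under A1 and A2, if $\alpha\le c$, then on $\mathcal G_n$
$$\sigma_{\rm pt}\le C(\alpha+n^{-1/4})^{2^J},\qquad\sigma_{\rm path}\le C\big(\alpha^{2^J}+\sqrt T\,n^{-2^J/4}\big).$$
2. In Model L, if $\alpha\ge Cn^{-1/4}$, then $\sigma_{\rm pt}\ge c\,\alpha^{2^J}$ with probability at least $1-\eta$.

Thus the noise cannot vanish when $T\asymp n$. For $J\ge2$ and $n^{6/7}\le T\le cn$, the two noise levels have the same order: certifying the whole transcript costs only a constant factor more than certifying its worst release.

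Finally, the exceptional fallback calls in Corollary 3.3 cannot be removed by any budget.

**Theorem 3.6 (Nontermination).** Assume A3 and Model L, with labels that are fair signs independent of the covariates. Let $T=\lfloor c'n\rfloor$ with $c'>1-\gamma$. There is $\lambda_0(\gamma,c')>0$ such that, for each fixed $\lambda\le\lambda_0$, with probability tending to one some order has $N_k=\infty$ in some round.

## 4 Concluding Remark

A data-dependent order cannot break the 1/2/2/3 budgets before about $n^{3/4}$ deletions, and it never breaks them on average. Past the thresholds in Table 1, it can break them in individual rounds using only honest records. The gate is then needed for certification at the prescribed noise, and a safeguard such as the fallback can be needed for termination.

We have not removed the logarithmic gap in the number of overruns at nearly linear horizons. Losses with unbounded derivatives and nonquadratic penalties are also not covered.

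## References

- T. Broderick, R. Giordano and R. Meager (2020). An automatic finite-sample robustness metric. arXiv:2011.14999.
- N. El Karoui (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170.
- V. Feldman and T. Zrnic (2021). Individual privacy accounting via a Rényi filter. *NeurIPS*.
- C. Guo, T. Goldstein, A. Hannun and L. van der Maaten (2019). Certified data removal from machine learning models. arXiv:1911.03030.
- J. Guo and Y. Cao (2026). A robust certified machine unlearning method under distribution shift. arXiv:2601.06967.
- V. Gupta, C. Jung, S. Neel, A. Roth, S. Sharifi-Malvajerdi and C. Waites (2021). Adaptive machine unlearning. *NeurIPS*.
- Q. Kuang and Y. Xia (2026). Minimax Gaussian mechanisms for continual machine unlearning. arXiv:2610.11628.
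- N. Marchant, B. Rubinstein and S. Alfeld (2022). Hard to forget: Poisoning attacks on certified machine unlearning. *AAAI*.
- S. Neel, A. Roth and S. Sharifi-Malvajerdi (2021). Descent-to-delete: Gradient-based methods for machine unlearning. *ALT*.
- A. Pandey, A. Auddy, H. Zou, A. Maleki and S. Kulkarni (2025). Gaussian certified unlearning in high dimensions: A hypothesis testing approach. arXiv:2510.13094.
- I. Rubinstein and S. B. Hopkins (2026). On the accuracy of Newton step and influence function data attributions. *ICML*; arXiv:2512.12572.
- C. Shang, H. Zou, B. Zhu and A. Maleki (2026). Error accumulation in second-order sequential machine unlearning. arXiv:2611.03445.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- H. Zou, A. Auddy, Y. Kwon, K. Rahnama Rad and A. Maleki (2025). Certified data removal under high-dimensional settings. arXiv:2505.07640.

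# Supplementary Materials

**Notation for the proofs.** Unmarked norms are Euclidean or operator norms. We write $\|v\|_{(q)}$ for the Euclidean norm of the $q$ largest entries of $v$ in absolute value. For diagonal $E$, $|E|_r$ is the $\ell_r$ norm of its diagonal. Put $\widehat M=M/\|M\|$, with $\widehat0=0$.

The function $h(q)=q\log(en/q)$ increases on $[1,n]$, and $[n]$ has at most $e^{h(q)}$ subsets of size at most $q$. Note that $\alpha=h(T)/n$. We use standard facts on nets and Gaussian concentration from Vershynin (2018).

## A Shifts along every order

### A.1 Three tools

**Lemma A.1.** Let $x$ satisfy the bound in A1, and let $M$ be a fixed matrix with $q$ rows and $\|M\|\le1$. With $c_0=1/(4K_0)$, we have $\mathbb E\exp(c_0n\|Mx\|^2)\le e^q$.

*Proof.* For an independent $g\sim N(0,I_q)$, the left side equals $\mathbb E\exp(\sqrt{2c_0n}\,g^\top Mx)$. This is at most $\mathbb Ee^{\|g\|^2/4}=2^{q/2}$. ∎

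For a unit vector $w$, the vector $X_Q^\top w$ also satisfies the bound in A1. A $1/2$-net therefore gives

$$\mathbb P\big(c_0n\|MX_Q^\top\|^2>4u\big)\le5^{|Q|}e^{q-u}. \tag{2}$$

In particular, $\|X\|\le C$ with probability at least $1-e^{-n}$. All deterministic estimates below are made on this event.

**Lemma A.2.** Suppose $H,H'\succeq\lambda I$ and $H'-H=X_R^\top EX_R$ with $E$ diagonal. For every $x$,

$$\|H'^{-1}x-H^{-1}x\|\le C|E|_4\|X_RH^{-1}x\|_4,\qquad\|X_RH'^{-1}x\|_4\le(1+C|E|_4)\|X_RH^{-1}x\|_4.$$

*Proof.* Use $H'^{-1}-H^{-1}=-H'^{-1}X_R^\top EX_RH^{-1}$, together with $\|Ev\|\le|E|_4\|v\|_4$ and $\|\cdot\|_4\le\|\cdot\|$. ∎

Let $D_R$ be the $n\times n$ diagonal matrix with entries $\ell''(y_i,x_i^\top b_R)\mathbf 1\{i\in R\}$, so that $H_R=\lambda I+X^\top D_RX$.

**Lemma A.3.** If $|R\triangle A|\le r$, then $\|(D_R-D_A)v\|\le C\|v\|_{(r)}$ for every $v$.

*Proof.* We have $\nabla F_R(b_A)=X^\top s$, where $s$ has bounded entries and is supported on $R\triangle A$. Strong convexity gives $\|b_R-b_A\|\le C\sqrt r$. Hence $E=D_R-D_A$ satisfies $|E|_2\le C\sqrt r$ and $|E|_\infty\le C$. Apply the second bound to the $r$ largest entries of $v$. Apply the first to the other entries, each of which is at most $\|v\|_{(r)}/\sqrt r$. ∎

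### A.2 Proof of Theorem 3.1

**Reduction to an inverse Hessian.** Put $v_k=X_kH_{R_k}^{-1}x_{\pi_k}$. Let $\bar H$ be the average of $\nabla^2F_k$ over the segment $[b_k,b_{k-1}]$. Optimality gives $b_{k-1}-b_k=-s\bar H^{-1}x_{\pi_k}$ with $|s|\le K_0$. This shift has norm at most $C$, so $\bar H-H_{R_k}=X_k^\top EX_k$ with $|E|_4\le C$. By Lemma A.2,

$$\theta_k\le C\|v_k\|_4. \tag{3}$$

**The first union bound.** Put $\phi_q=\alpha+h(q)/n\le2$. Consider triples $(Q,K,B)$ with $|Q|=q\ge1$, $|K|\le T$, $B\subseteq Q^c$ and $|B|\le T+q$. Write $G_{Q,K}=H_{(Q\cup K)^c}^{-1}$.

The matrix $X_BG_{Q,K}$ is independent of $X_Q$. Apply (2) to its normalization with $u=6n\phi_q$. The failure probability is at most $e^{-3n\phi_q}$, and there are at most $e^{2n\phi_q}$ triples for each $q$. Since $n\phi_q\ge2\log n$, with probability at least $1-C/n$ all triples satisfy

$$\|X_BG_{Q,K}X_Q^\top\|^2\le C\phi_q. \tag{4}$$

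**Comparison with a reference fit.** A *configuration* of length $m$ consists of:

- distinct indices $i_1,\dots,i_m$;
- sets $R^1\supseteq\dots\supseteq R^m$ with $|(R^m)^c|\le T$ and $i_l\notin R^l$;
- nonempty sets $Q_l\subseteq R^l$, of sizes $q_l$.

Put $K=\{i_1,\dots,i_m\}$. Fix $l$, and abbreviate $R=R^l$, $Q=Q_l$, $A=(Q\cup K)^c$ and $G=G_{Q,K}$. Let $D\succeq0$ and $E$ be the restrictions of $D_R-D_A$ to $Q$ and $Q^c$. The identity $G=H_R^{-1}+G(H_R-H_A)H_R^{-1}$ gives

$$(I+X_QGX_Q^\top D)\,X_QH_R^{-1}=L_l-M_l,$$

where

$$L_l=X_QG,\qquad M_l=X_QGX_{Q^c}^\top EX_{Q^c}H_R^{-1}.$$

For $\Gamma\succeq0$,

$$(I+\Gamma D)^{-1}=I-\Gamma D^{1/2}(I+D^{1/2}\Gamma D^{1/2})^{-1}D^{1/2},$$

which has norm at most $1+\|\Gamma\|\|D\|$. Also $|R\triangle A|\le T+q_l$, so Lemma A.3 and (4) give $\|EX_{Q^c}GX_Q^\top\|^2\le C\phi_{q_l}$. Thus $\|M_l\|^2\le C\phi_{q_l}$, and

$$\|X_{Q_l}H_{R^l}^{-1}x_{i_l}\|^2\le C\|\widehat L_lx_{i_l}\|^2+C\phi_{q_l}\|\widehat M_lx_{i_l}\|^2. \tag{5}$$

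**The second union bound.** Both $L_l$ and $M_l$ depend only on the records in $R^l\cup(Q_l\cup K)^c$, because $E$ vanishes elsewhere. This set excludes $i_1,\dots,i_l$. Integrate out the records $i_1,i_2,\dots$ in turn. Lemma A.1 gives

$$\mathbb E\exp\Big(c_0n\sum_l\|\widehat M_lx_{i_l}\|^2\Big)\le e^{\sum_lq_l},$$

and the same holds for $\widehat L_l$.

The matrices $L_l$ depend only on the pairs $(i_l,Q_l)_{l\le m}$, and not on the chain $(R^l)$. There are at most $e^{h(T)}m^T=e^{n\alpha_m}$ chains. Moreover,

$$\sum_{i\in[n]}\sum_{Q\ne\emptyset}e^{|Q|-6h(|Q|)}\le n\sum_qe^{-4h(q)}\le n^{-2}.$$

By Markov's inequality, outside an event of probability at most $2\sum_{m\ge1}n^{-2m}$, every configuration satisfies

$$c_0n\sum_l\|\widehat L_lx_{i_l}\|^2\le6\sum_lh(q_l),\qquad c_0n\sum_l\|\widehat M_lx_{i_l}\|^2\le n\alpha_m+6\sum_lh(q_l). \tag{6}$$

Define $\mathcal G_n$ by (4), (6) and $\|X\|\le C$.

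**Conclusion.** Given an order and rounds $k_1<\dots<k_m$, take $i_l=\pi_{k_l}$ and $R^l=R_{k_l}$. Let $Q_l$ index the $q_l$ largest entries of $v_{k_l}$. By (5) and (6),

$$\sum_l\|v_{k_l}\|_{(q_l)}^2\le C_1\sum_l\frac{h(q_l)}n+C_1\alpha_m\max_l\phi_{q_l}. \tag{7}$$

Put $a_k=\max_q\big[\|v_k\|_{(q)}^2-3C_1h(q)/n\big]_+$. By (7) with $m=1$, the bracket is nonpositive when $q>T$. A positive maximum is therefore attained at some $q\le T$, where $\phi_q\le2\alpha$. Applying (7) to those selected rounds with $a_k>0$ gives $\sum_la_{k_l}\le2C_1\alpha\alpha_m$.

The $q$-th largest squared entry of $v_k$ is at most $a_k/q+C\log(en/q)/n$. Since $\sum_q\log^2(en/q)\le Cn$, it follows that $\|v_k\|_4^2\le C(a_k+n^{-1/2})$. Together with (3), this proves the theorem. ∎

The case $m=1$ also shows that, on $\mathcal G_n$,

$$\|X_RH_R^{-1}x_i\|_4\le C(\alpha+n^{-1/4})\qquad\text{whenever }|R^c|\le T\text{ and }i\notin R. \tag{8}$$

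## B Newton recursions and certification

Consider a step $u\mapsto u^+$ in round $k$. Put $t=X_k(u-b_k)$ and $t^+=X_k(u^+-b_k)$. Taylor's formula gives the exact identity

$$u^+-b_k=\nabla^2F_k(u)^{-1}(X_k^\top\rho+r),\qquad\rho_i=t_i^2\int_0^1s\,\ell'''(y_i,x_i^\top b_k+st_i)\,ds. \tag{9}$$

In particular,

$$\|u^+-b_k\|\le C\|t\|_4^2+\|r\|/\lambda. \tag{10}$$

**Lemma B.1.** If $N_k>J$, then $\|X_k(u_0-b_k)\|_4\ge c\vartheta_J$, where $c$ does not depend on $J$.

*Proof.* We have $\nabla F_k(u^+)=\tilde H(u^+-b_k)$, where $\tilde H$ averages the Hessian over $[b_k,u^+]$. Also $\|\tilde H-\nabla^2F_k(u)\|\le C(\|t\|_4+\|t^+\|_4)$. By (9),

$$\|\nabla F_k(u^+)\|\le\{1+C(\|t\|_4+\|t^+\|_4)\}\,(C\|t\|_4^2+\lambda\tau/8).$$

Since $\tau\to0$, the gate passes whenever $\|t\|_4^2\le c_1\tau$, for a small constant $c_1$.

Let $\omega_j=\|X_k(u_j-b_k)\|_4$. If the first $J$ gates fail, then $\omega_j^2>c_1\tau$ for all $j<J$. For these $j$, (10) gives $\omega_{j+1}\le C_2\omega_j^2$, and we may assume $c_1C_2^2\ge1$. Hence $\tau<(C_2\omega_{J-1})^2\le(C_2\omega_0)^{2^J}$. ∎

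**Proof of Theorem 3.2.** The variable $\|XZ_k\|_4$ has mean at most $C\sigma n^{1/4}$ and is a $C\sigma$-Lipschitz function of a standard Gaussian vector. So $\max_k\|XZ_k\|_4\le C\sigma n^{1/4}$ with probability at least $1-ne^{-\sqrt n}$. This event does not involve the order. On it, A3 shows that every round of every order starts with

$$\|X_k(u_0-b_{k-1})\|_4\le Cn^{-1/4}. \tag{11}$$

If $n^{1/4}\vartheta_J$ exceeds a large constant, Lemma B.1 gives $\theta_k\ge c\vartheta_J$ at each overrun. Suppose $m=V_J\ge1$. Apply Theorem 3.1 to these rounds and absorb the term $m/\sqrt n$. This gives

$$m\le C\Lambda_J\{1+\log m/\log(en/T)\}.$$

Since $1+\log m\le2\sqrt m$, we get $1\le m\le C\Lambda_J^2$, which proves part 1. Substituting this bound into $\log m$ proves part 2. ∎

**Proof of Corollary 3.3.** We have $\vartheta_{\bar J}\ge1/e$, so $\Lambda_{\bar J}\le e^2\alpha^2$. This gives both claims about the fallback. The total number of steps is at most $J_*T+\bar JV_{J_*}$, and

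$$V_{J_*}\le C\alpha^2\sqrt n\log n\le CTn^{-1/2}\log^3n.\qquad∎$$

The next lemma adapts the Gaussian comparison and risk bound of Shang et al. For related adaptive accounting, see Feldman and Zrnic (2021) and Kuang and Xia (2026).

**Lemma B.2.** Fix the data and a policy, and put $e_k=\|\tilde b_k-b_k\|$.

1. If $\sum_ke_k^2\le V$ along every history, then $\sigma\ge2\sqrt{2V\log(1/\delta)}/\epsilon$ gives pathwise certification.
2. Let $\mathcal R$ be the population risk of a test pair satisfying A1, assumed finite. If all $e_k\le\tau\le1$, then with probability $1-O(1/n)$,
$$\max_k\{\mathcal R(\tilde b_k+Z_k)-\mathcal R(b_k)\}\le C\big(\tau n^{-1/2}+\sigma\sqrt{\log(n)/n}+\sigma^2\big).$$

*Proof.* At a common history, the two next releases are Gaussian with means $e_k$ apart. Let $\mathcal L$ be the log likelihood ratio of the transcripts, in either direction. Under the numerator law, successive conditioning shows that

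$$\exp\Big\{s\mathcal L-s(s+1)\sum_ke_k^2/(2\sigma^2)\Big\}$$

has mean one for every $s>0$. Put $v=V/\sigma^2$. Chernoff's bound gives $\mathcal L\le v/2+\sqrt{2v\log(1/\delta)}\le\epsilon$, except with probability $\delta$. This proves part 1.

For part 2, A1 and A2 give $\|\nabla\mathcal R\|\le Cn^{-1/2}$ and $\|\nabla^2\mathcal R\|\le C/n$. The vector $b_k$ is determined before $Z_k$ is drawn. Now use Taylor's formula and Gaussian tail bounds for $\nabla\mathcal R(b_k)^\top Z_k$ and $\|Z_k\|^2$. ∎

## C An order that forces overruns

We now work in Model L. All $O_p$ bounds are uniform in the parameters $m\le\sqrt n$ and $q_0\le c'$ introduced next.

### C.1 Construction and data geometry

Relabel $m+1$ fixed records as $S=\{0,1,\dots,m\}$. Record $0$ is the victim and the others are triggers. The *pool* is a fixed set of $n-O(\sqrt n)$ other records. Define a unit vector $a\in\mathbb R^S$ and a direction $z$ by

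$$a_0=\frac1{\sqrt2},\qquad a_l=\frac{(-1)^l}{\sqrt{2m}},\qquad\xi=(I-v_*v_*^\top)X_S^\top a,\qquad z=\frac\xi{\|\xi\|}.$$

Let $N$ be standard normal, and choose $t_*$ with $\mathbb P(|N|>t_*)=q_0$. *Trim* the pool by deleting its records with $\sqrt p\,|x_i^\top z|>t_*$, and call the remainder $P$. With probability tending to one, $|P|\ge cn$. Put $\nu=\mathbb E[N^2\mid|N|\le t_*]$. Mills' ratio gives

$$1-\nu\asymp q_0\log(1/q_0). \tag{12}$$

Given $\xi$ and $P$, write $X_P=W+gz^\top$ with $Wz=0$. The entries of $g$ are i.i.d. truncated Gaussians of variance $\nu/p$. They are independent of $(W,y_P)$, because $z\perp v_*$.

Let $b^\circ$ be the fit with design $W$, with score vector $s^\circ$ and diagonal matrix of second derivatives $D^\circ$. Define

$$w=\frac1p\operatorname{tr}\big[(D^\circ)^{-1}+WW^\top/\lambda\big]^{-1},\qquad G=H_P^{-1},\qquad\kappa=\frac{\operatorname{tr}G}p,\qquad\Delta=\xi^\top G\xi-\kappa.$$

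**Lemma C.1 (The trimmed pool).** With probability tending to one, $w\asymp1$ and $\|b_P\|\asymp\|b^\circ\|\asymp\sqrt n$. Moreover,

$$\Delta=\frac1{\lambda+\nu w}-\frac1{\lambda+w}+O_p(n^{-1/4}),\qquad\|X_PG\xi\|_4=O_p(n^{-1/4}),\qquad\xi^\top b_P=O_p(1).$$

*Proof.* The objective with design $W$ has gradient $-W^\top y_P/2$ at zero. Its component orthogonal to $z$ and $v_*$ is Gaussian with variance $|P|/(4p)$ per coordinate. So this gradient has norm of order $\sqrt n$, and smoothness and strong convexity give $\|b^\circ\|\asymp\sqrt n$. At least half the entries of $Wb^\circ$ are then bounded. The corresponding entries of $D^\circ$ are bounded below, so $w\asymp1$.

Since $b^\circ\perp z$, we have $\nabla F_P(b^\circ)=\chi z$ with $\chi=g^\top s^\circ=O_p(1)$. Hence $\|b_P-b^\circ\|=O_p(1)$, which gives both claims about $b_P$.

Put $H^\circ=\nabla^2F_P(b^\circ)$, $B^\circ=(\lambda I+W^\top D^\circ W)^{-1}W^\top D^\circ$ and $U=I-WB^\circ$. Direct multiplication gives

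$$X_P(z-B^\circ g)=Ug,\qquad H^\circ(z-B^\circ g)=(\lambda+g^\top D^\circ Ug)\,z.$$

The matrix $U$ has bounded norm and is independent of $g$. By the Woodbury identity, $\operatorname{tr}(D^\circ U)=pw$. Moment bounds of order four give $g^\top D^\circ Ug=\nu w+O_p(n^{-1/2})$ and $\|Ug\|_4=O_p(n^{-1/4})$. Therefore

$$z^\top(H^\circ)^{-1}z=\frac1{\lambda+\nu w}+O_p(n^{-1/2}),\qquad\|X_P(H^\circ)^{-1}z\|_4=O_p(n^{-1/4}).$$

Now $b_P-b^\circ=-\chi\bar H^{-1}z$, where $\bar H$ averages $\nabla^2F_P$ over $[b^\circ,b_P]$. Both $\bar H$ and $H_P$ differ from $H^\circ$ by a matrix $X_P^\top EX_P$ with $|E|_4=O_p(1)$. By Lemma A.2, both $\|X_P(b_P-b^\circ)\|_4$ and $\|X_PGz\|_4$ are $O_p(n^{-1/4})$. The first of these bounds yields

$$\|G-(H^\circ)^{-1}\|=O_p(n^{-1/4}),\qquad z^\top Gz=\frac1{\lambda+\nu w}+O_p(n^{-1/4}).$$

To identify $\kappa$, replace $g$ by a fresh untruncated Gaussian column, and let $G'$ be the resulting inverse Hessian at the fit. The same argument gives $z^\top G'z=(\lambda+w)^{-1}+O_p(n^{-1/4})$, with the same $w$. The new sample is independent of $z$, which is uniform on the unit sphere of $v_*^\perp$. So also $z^\top G'z=\operatorname{tr}G'/p+O_p(n^{-1/2})$.

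The two versions of $H^\circ$ differ by rank at most two. Hence $\kappa-\operatorname{tr}G'/p=O_p(n^{-1/4})$. Finally, $\|\xi\|^2=1+O_p(n^{-1/2})$. ∎

Let $\xi'$ be an independent copy of $\xi$, and put $X_S'=X_S+a(\xi'-\xi)^\top$. The pair $(X_S-a\xi^\top,y_S)$ is independent of $\xi$. So $(X_S',y_S)$ is an i.i.d. sample from the model, independent of $\xi$ and the pool. Write $f=X_Sb_P$ and $f'=X_S'b_P$.

**Lemma C.2 (The victim and the triggers).** We have $\|f-f'\|=O_p(1)$, $\|f\|=O_p(\sqrt m)$, and

$$\|X_SGX_S^\top-\kappa I-\Delta aa^\top\|=O_p(\sqrt{m/n}),\qquad\omega:=\|X_PGX_S^\top\|_{2\to4}=O_p(n^{-1/4}).$$

*Proof.* The first two claims follow from Lemma C.1. For the others, use the decomposition

$$X_S=a\xi^\top+(I-aa^\top)X_S'+aa^\top X_Sv_*v_*^\top,$$

whose last term has norm $O_p(n^{-1/2})$.

Condition on $\xi$ and the pool. For a unit vector $v$, the vector $x=X_S'^\top v$ is $N(0,I/p)$. For $1\le u\le n$, except with probability $Ce^{-u}$,

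$$|x^\top Gx-\kappa|+|x^\top G\xi|\le C\sqrt{u/n},\qquad\|X_PGx\|_4\le Cn^{-1/4}+C\sqrt{u/n}.$$

Take a union bound over a $1/4$-net of at most $9^{m+1}$ vectors $v$. Then insert the decomposition and the bound on $\|X_PG\xi\|_4$. ∎

We will use the following consequence of Lemma A.2. Put $\Psi(u)=\|X_P(u-b_P)\|_4$. If $\nabla F_P(u)-\nabla F_P(u')=X_S^\top\zeta$, then averaging the Hessian over $[u',u]$ gives

$$\|u-u'-GX_S^\top\zeta\|\le C\{\Psi(u)+\Psi(u')\}\,\omega\|\zeta\|. \tag{13}$$

### C.2 The trigger rounds

**Proposition C.3.** Fix $\eta\in(0,1)$. There is $c_*>0$ such that the following holds for every sufficiently small fixed $\epsilon_0>0$. Suppose

$$\alpha\le\epsilon_0,\qquad1/\epsilon_0\le m\le\epsilon_0^2\alpha^2\sqrt n,$$

and put $\theta=\alpha/\sqrt m$. With probability at least $1-\eta$, some order has at least $m/2$ rounds $k$ with the following property. For every $J\ge1$, if

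$$\|X_k(u_0-b_{k-1})\|_4\le\epsilon_0^{1/4}\theta\qquad\text{and}\qquad0\le\tau\le(c_*\theta)^{2^J},$$

then the iterates (1) satisfy $\|u_j-b_k\|>(c_*\theta)^{2^J}$ for $1\le j\le J$.

*Proof.* Constants in this proof may depend on $\eta$ but not on $\epsilon_0$. The hypotheses give $n^{-1/4}\le\epsilon_0\theta$ and $m=o(T)$.

Let the pool be $S^c$ and take $q_0=T/(2n)$. Delete the trimmed records, and then the triggers $1,\dots,m$. With probability tending to one this takes fewer than $T$ rounds, and we complete the order arbitrarily. Put $A_l=\{0,l+1,\dots,m\}$ and $b^l=b_{P\cup A_l}$. Let $s^l\in\mathbb R^S$ have entries $\ell'(y_i,x_i^\top b^l)\mathbf 1\{i\in A_l\}$.

**The good event.** Define $\psi(y,v)=\ell'(y,t)$, where $t$ solves $t+\kappa\ell'(y,t)=v$. This function is bounded by one and is 1-Lipschitz in $v$. Given $\xi$ and the pool, the variables $\psi_i=\psi(y_i,f_i')$ are i.i.d. The alternating signs of $a$ and Kolmogorov's maximal inequality give

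$$\max_l\Big|\sum_{i\in A_l}a_i\psi_i\Big|=O_p(1).$$

Under the same conditioning, $f_0$ is Gaussian with variance at least $\|b_P\|^2/(2p)$.

We may therefore work on an event of probability at least $1-\eta$, contained in $\mathcal G_n$, on which all the $O_p$ bounds above hold with a constant $C$ and $|f_0\pm\kappa/2|\ge c$. By (12) and Lemma C.1, $\Delta\asymp\alpha$ on this event.

**Fitted values.** Apply (13) with $u=b^l$, $u'=b_P$ and $\zeta=-s^l$. Since $\omega\|s^l\|\le C\epsilon_0$, we get $\Psi(b^l)\le C\epsilon_0\{1+\Psi(b^l)\}$, and hence $\Psi(b^l)\le C\epsilon_0$. Then (13) and Lemma C.2 give

$$\|X_Sb^l+\kappa s^l-f+\Delta(a^\top s^l)a\|\le C\epsilon_0.$$

For $i\in A_l$ we have $s_i^l=\psi(y_i,x_i^\top b^l+\kappa s_i^l)$. Comparing with $\psi_i$ gives $|a^\top s^l|\le C+\Delta|a^\top s^l|$, so $|a^\top s^l|\le C$. Therefore

$$\|X_Sb^l+\kappa s^l-f\|\le C\epsilon_0\qquad(0\le l\le m).$$

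Since $\ell'(y,0)=\mp1/2$, the victim's coordinate gives

$$c\le|x_0^\top b^l|\le C. \tag{14}$$

At least $m/2$ triggers have $|f_l|\le C$. For these, $|x_l^\top b^{l-1}|\le C$, and hence $|s_l^{l-1}|\ge c$. Fix such an $l$ and put $R=P\cup A_l$.

**The shift concentrates on the victim.** Let $d=b^{l-1}-b^l$ and $\zeta=s^l-s^{l-1}$. Then $\|\zeta\|\le C$ and $|\zeta_l|\ge c$. For $i\in A_l$, we have $\zeta_i=-\bar D_i\,x_i^\top d$ with $0\le\bar D_i\le1/4$. All other entries of $\zeta$ vanish. By (13) and Lemma C.2, $\|X_Pd\|_4\le C\epsilon_0\theta$ and

$$(1+\kappa\bar D_i)\,x_i^\top d=\Delta(a^\top\zeta)a_i+\mathrm{err}_i\quad(i\in A_l),\qquad\|\mathrm{err}\|\le C\epsilon_0\theta.$$

It follows that $|a^\top\zeta-a_l\zeta_l|\le\Delta|a^\top\zeta|+C\epsilon_0\theta$, so $|a^\top\zeta|\asymp m^{-1/2}$. The trigger entries of $a$ have $\ell_4$ norm at most $m^{-1/4}\le\epsilon_0^{1/4}$. Hence

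$$|x_0^\top d|\asymp\theta,\qquad\|X_{R\setminus\{0\}}d\|_4\le C\epsilon_0^{1/4}\theta. \tag{15}$$

By the hypothesis on $u_0$, these bounds also hold with $u_0-b^l$ in place of $d$.

**Newton's method preserves the concentration.** Increasing $\tau$ only enlarges the set of allowed residuals, so take $\tau=(c_*\theta)^{2^J}$. Let $\mu$ be a small constant. Suppose $t=X_R(u-b^l)$ satisfies

$$\|t_{-0}\|_4\le\mu|t_0|,\qquad|t_0|\le\mu,\qquad\tau\le\mu^2t_0^2, \tag{16}$$

where $t_{-0}$ omits the victim. The logistic third derivative vanishes only at zero. So (9) and (14) give $|\rho_0|\asymp t_0^2$, while $\|\rho_{-0}\|+\|r\|\le C\mu^2t_0^2$.

Let $H=\nabla^2F_R(u)$ and $R'=R\setminus\{0\}$. Since $\|x_0\|\asymp1$, we have $x_0^\top H^{-1}x_0\asymp1$. By Sherman–Morrison, $H^{-1}x_0$ equals $\nabla^2F_{R'}(u)^{-1}x_0$ times a scalar in $(0,1]$. As $\|X_{R'}(u-b_{R'})\|_4\le C$, Lemma A.2 and (8) give $\|X_{R'}H^{-1}x_0\|_4\le C\epsilon_0$. Substituting into (9) yields

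$$c_2t_0^2\le|t_0^+|\le Ct_0^2,\qquad\|t_{-0}^+\|_4\le C(\epsilon_0+\mu^2)t_0^2,$$

with constants $c_2\le1$ and $C$ independent of small $\mu$.

Choose $\mu$ small, and then $\epsilon_0$ small. The first two conditions in (16) then hold initially by (15), and they pass from $t$ to $t^+$. Also $\|u^+-b^l\|\ge|t_0^+|/\|x_0\|>\mu^2t_0^2\ge\tau$.

It remains to maintain the third condition. Write $t^{(j)}=X_R(u_j-b^l)$, and use (15) to choose $c_*$ with $c_*\theta\le\mu c_2|t_0^{(0)}|$. Inductively, $c_2|t_0^{(j)}|\ge(c_2|t_0^{(0)}|)^{2^j}$. For $j<J$ this gives $\mu^2(t_0^{(j)})^2\ge(c_*\theta)^{2^{j+1}}\ge\tau$, which closes the induction. ∎

### C.3 Proofs of Theorems 3.4 and 3.5

In both lower bounds, we apply Proposition C.3 with failure probability $\eta/2$. We use the largest horizon $T'\le T$ for which $\alpha'=h(T')/n\le\epsilon_0$. Then $\alpha'\ge\epsilon_0\alpha/2$.

**Proof of Theorem 3.4.** Put $c_3=\min\{c_*,\epsilon_0\}$ and $m=\lfloor(c_3\alpha'/\vartheta_J)^2\rfloor$. If $\Lambda_J$ exceeds a large constant, then $m\ge1/\epsilon_0$ and $m\ge c\Lambda_J$. The upper restriction on $m$ follows from $\vartheta_J\ge n^{-1/4}$.

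We have $c_*\theta\ge\vartheta_J$, so $\tau\le(c_*\theta)^{2^J}$. The condition on $u_0$ follows from (11), since $n^{-1/4}\le\epsilon_0\theta$. In at least $m/2$ rounds, the first $J$ iterates are thus farther than $\tau$ from $b_k$. By strong convexity, they all fail the gate. ∎

**Proof of Theorem 3.5.** By (10) with zero residual, $e_k\le C(\theta_k+e_{k-1})^{2^J}$. If $\alpha$ is small, Theorem 3.1 makes every $\theta_k$ small. Induction then gives $e_k\le C\theta_k^{2^J}+e_{k-1}/2$.

By Theorem 3.1, the $m$-th largest $\theta_k^2$ is at most $C\{\alpha^2\log(em)/m+n^{-1/2}\}$. Therefore every order satisfies

$$\max_ke_k\le C(\alpha+n^{-1/4})^{2^J},\qquad\sum_ke_k^2\le C\big(\alpha^{2^{J+1}}+Tn^{-2^J/2}\big).$$

Part 1 follows from Lemma B.2, applied to one release and to the transcript.

For part 2, take $m=\lceil1/\epsilon_0\rceil$ and $\tau=0$. By the bound just proved, the inherited error in the first $T'$ rounds is at most $C\alpha'^2\le C\sqrt{\epsilon_0}\,\theta$. Proposition C.3 thus gives a round with $e_k\ge c\alpha^{2^J}$. Given the data, that release and its reference are Gaussians with means $e_k$ apart. Testing with their bisecting hyperplane shows that indistinguishability requires $e_k\le C\sigma$. ∎

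## D Proof of Theorem 3.6

Use the construction of Appendix C with $m=1$ and a fixed $q_0$ satisfying $\max\{0,1-\gamma\}<q_0<c'$. The estimates below hold with probability tending to one.

**The coupling is large.** In this step, constants do not depend on $\lambda$. Put $L=\log(1/\lambda)$. Since $|P|/p$ tends to a limit below one, $cI\preceq WW^\top\preceq CI$. Hence $w\le C\lambda$.

Compare the objective at $b^\circ$ with its value at the minimum-norm solution of $W\beta=Ly_P$. This gives $\|b^\circ\|^2\le CL^2n$. Since $\lambda b^\circ=-W^\top s^\circ$, we obtain $\|s^\circ\|^2\le C\lambda^2L^2n$.

The bound $\|b^\circ\|^2\ge cn$ in Lemma C.1 is uniform in $\lambda\le1$. Each margin satisfies $y_i(Wb^\circ)_i\le\log(1/|s_i^\circ|)$. Splitting the indices according to whether $|s_i^\circ|\ge\lambda^2$ gives

$$c\lambda n\le\lambda\|b^\circ\|^2=\sum_i|s_i^\circ|\,y_i(Wb^\circ)_i\le2L\|s^\circ\|_1+2L\lambda^2n.$$

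For small $\lambda$, therefore, $\|s^\circ\|_1\ge c\lambda n/L$. By Cauchy–Schwarz, at least $cn/L^4$ scores have magnitude at least $c\lambda/L$. At most $C\lambda^2L^2n$ have magnitude above $1/2$. Since $D_{ii}^\circ=|s_i^\circ|(1-|s_i^\circ|)$,

$$w\ge\frac1p\sum_i\big(1/D_{ii}^\circ+C/\lambda\big)^{-1}\ge c\lambda/L^5.$$

Lemma C.1 now gives $\Delta\ge c/(\lambda L^5)$. Put $\bar\kappa=\kappa+\Delta/2$, so that $\Delta/2\le\bar\kappa\le2/\lambda$. Choose $\lambda_0$ so that $\Delta\ge16$ and $\bar\kappa^2e^{-\Delta/8}$ is below a sufficiently small absolute constant. From now on $\lambda$ is fixed.

**Choosing the pair.** Call the pair $S$ *suitable* if

$$y_0=y_1=1,\qquad\big|\max(f_0,f_1)+\bar\kappa-\Delta/4\big|\le1.$$

Reserve a fixed number of disjoint pairs, all with the same pool. Each pair has its own trimming direction.

Fix $\eta>0$. By Lemma C.2 and Markov's inequality, there is a constant $B$ such that, with probability at least $1-\eta-o(1)$, half the pairs have $|f_0-f_1|\le B$. This constant does not depend on the number of pairs.

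Condition on the pool and on $x_0-x_1$ for every pair. This fixes each pair's $P$, $\bar\kappa$, $\Delta$ and $f_0-f_1$. The sums $f_0+f_1$ are independent centered Gaussians with variances of order one, and the labels are independent fair signs. Each pair with $|f_0-f_1|\le B$ is therefore suitable with probability at least $c(B)>0$, independently of the others. Both $\eta$ and the number of pairs were arbitrary. So it suffices to show that a suitable pair yields nontermination.

Take a suitable pair, labelled so that $f_0\ge f_1$. Delete the other pairs, then the trimmed records, and then record $1$. This takes fewer than $T$ rounds. We study the round that deletes record $1$, and write $\ell(t)=\ell(1,t)$.

**The starting point.** By Lemma C.2, $\omega=o(n^{-1/5})$ and $X_SGX_S^\top=\Gamma+o(1)$, where

$$\Gamma=\begin{pmatrix}\bar\kappa&-\Delta/2\\-\Delta/2&\bar\kappa\end{pmatrix}\succ0.$$

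By (13), $\Psi(b_{P\cup S})=O(\omega)$, and $v=X_Sb_{P\cup S}$ satisfies $v+\Gamma\ell'(v)=f+o(1)$.

Both entries of $\bar v=f+\Gamma\mathbf 1$ are at most $1-\Delta/4$. For some diagonal $\bar D\succeq0$,

$$v-\bar v=-(\Gamma^{-1}+\bar D)^{-1}\{\mathbf 1+\ell'(\bar v)\}+o(1).$$

The right side has norm at most $3\bar\kappa e^{1-\Delta/4}+o(1)\le1/2$. By (11), the round therefore starts with $x_0^\top u_0\le-\Delta/8$ and $\Psi(u_0)\le n^{-1/5}$.

**Oscillation.** Suppose $\Psi(u)\le n^{-1/5}$, and put $t=x_0^\top u$ and $t^+=x_0^\top u^+$. Separating the victim's term in (1) gives

$$u^+-b_P=\nabla^2F_P(u)^{-1}\big(X_P^\top\rho+r-s\,x_0\big),\qquad s=\ell'(t)+\ell''(t)(t^+-t).$$

Here $\rho$ is the Taylor remainder about $b_P$, so $\|\rho\|\le C\Psi(u)^2$. Let $\kappa_u=x_0^\top\nabla^2F_P(u)^{-1}x_0=\bar\kappa+o(1)$. Multiplying by $x_0^\top$ gives, uniformly over such $u$,

$$\{1+\kappa_u\ell''(t)\}\,t^+=f_0-\kappa_u\ell'(t)+\kappa_u\ell''(t)\,t+o(1). \tag{17}$$

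Since $t\ell''(t)$ is bounded, so are $t^+$ and $s$. Lemma A.2 then gives $\Psi(u^+)\le C\{\omega+\Psi(u)^2+\tau\}\le n^{-1/5}$. Thus (17) holds at every iteration.

Both $\ell''(t)$ and $|\ell'(t)+\mathbf 1\{t<0\}|$ are at most $e^{-|t|}$. For $|t|\ge\Delta/8$, equation (17) therefore gives, with an absolute constant $C$,

$$\big|t^+-f_0-\bar\kappa\,\mathbf 1\{t<0\}\big|\le C\bar\kappa^2e^{-\Delta/8}+o(1)\le1.$$

Suitability gives $f_0+\bar\kappa\ge\Delta/4-1$ and $f_0\le1-\Delta/4$. Hence $t\le-\Delta/8$ implies $t^+\ge\Delta/8$, and $t\ge\Delta/8$ implies $t^+\le-\Delta/8$. The victim's fitted value jumps by at least $\Delta/4$ at every step.

If some iterate passed the gate, it would lie within $\tau$ of the minimizer. By (10), the next step would then have length at most $2\tau$, contradicting this jump. Therefore $N_k=\infty$. ∎
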